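# ON THE CORE AND COMPETITIVE SET OF MARKETS WITHOUT SIDE PAYMENTS: A CONVERSE TO OWEN'S THEOREM

Claude

*Autonomous unpublished manuscript*

For almost every endowment of resources, the core of a linear programming game equals the set of competitive payoffs after finitely many replications. We prove a converse for exchange markets without side payments, with utilities that are continuous, concave and strictly increasing on the nonnegative orthant. Finite convergence holds for almost every endowment if and only if all traders have the same preferences, represented by a homogeneous function that is linear near almost every point. For semialgebraic utilities, finite convergence on a dense set of endowments already forces the market to be a linear programming game, up to monotone changes of utility. We also show, for each endowment, that the core of some replica is a single payoff vector if and only if the competitive payoff is unique and satisfies the no-surplus condition in some replica. Outside a null set of endowments, this is the only way in which finite convergence occurs.

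**1. Introduction.** When the traders of an exchange market are replicated, the core shrinks to the set of competitive outcomes. This was argued by Edgeworth [9] and proved by Debreu and Scarf [6]. Quantitative versions, such as those of Debreu [5] and of Barman and Echenique [2], bound the error that remains in a finite replica. In some markets no error remains: from some replica on, the core and the competitive set are equal. We then say that the core *converges finitely*.

The standard examples come from linear programming. In the assignment game of Shapley and Shubik [24] the two sets agree without replication. Owen [16] proved finite convergence for every linear programming game (LP-game) with a unique optimal dual solution, and Rosenmüller [20] estimated the number of players needed. Samet and Zemel [21] found a necessary and sufficient condition for LP-games. They deduced finite convergence when the dual payoff is unique, when the data are rational, and when there are two players. Massó and Neme [14] studied related questions for generalized assignment games. All these results assume side payments.

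Samet and Zemel remarked that finite convergence is special to LP-games and is not shared by market games in general. This leaves open which markets have it. One might expect piecewise linear utilities to be enough, with side payments only a convenience. We show that this is not so.

We consider exchange markets with continuous, concave and strictly increasing utilities on the nonnegative orthant. Neither smoothness nor piecewise linearity is assumed. Our main result, Theorem 6 in §6, says that the core converges finitely for almost every endowment if and only if the traders' preferences are represented by one common homogeneous function, which is linear near almost every point. Such a market is an LP-game with side payments, except that the program may have countably many constraints. For semialgebraic utilities there are finitely many, and finite convergence on a dense set of endowments suffices. Thus both linearity and transferable utility follow from Owen's property. Theorem 5 is a local version: if the core converges finitely almost everywhere on an open convex set of endowments, then almost everywhere on that set competitive prices depend only on the total endowment.

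The proof rests on results about a single market. In §4 we show that the condition of [21] remains necessary without side payments, and we bound the dimension of the core from below. It follows that the core of some replica is a single payoff vector exactly when the competitive payoff is unique and, in some replica, the removal of any one trader costs the others nothing. This is the no-surplus condition, which Ostroy [15] proposed as a definition of perfect competition. It also follows that with strictly convex preferences the core converges finitely only if there are no gains from trade. In §5 we show that, for almost every endowment, finite convergence is equivalent to uniqueness of the competitive payoff together with flatness of the aggregate indifference surface at the total endowment. At exceptional endowments with several competitive payoffs we obtain necessary conditions only.

The closest precedents for §4 are due to Reny and Wooders [18] and to Kannai and Wooders [13], who build on Shapley's covering theorem [23]. Under countability or zero-dimensionality assumptions on the core of a balanced game, they find a core point at which no player needs any particular other player. We need the stronger conclusion that the coalitions which can attain the point surround the grand coalition. For assignment markets with side payments, the link between the core and the no-surplus condition was studied by Gretsky, Ostroy and Zame [12]. Our tools adapt the regular economies of Debreu [4], the index of Dierker [8] and the equilibrium manifold of Balasko [1]; for nonsmooth versions of regularity see [17] and [22]. The last step of the main proof is the aggregation argument of Gorman [11], whose relation to transferable utility is explained by Bergstrom and Varian [3].

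**2. Definitions and preliminaries.** There are $n\ge2$ traders and $m\ge2$ goods. For $S\subseteq\{1,\dots,n\}$ let $t^S$ be its 0-1 vector, and let $e=(1,\dots,1)\in R^n$. Inner products are written by juxtaposition, and $x\gg0$ means that all coordinates of $x$ are positive.

Throughout, each utility $u_i:R^m_+\to R$ is continuous, concave and strictly increasing in every coordinate, with $u_i(0)=0$. An *endowment* is an $m\times n$ matrix $B$ whose columns $b^i$ are nonnegative and nonzero, with $Be\gg0$. It is *positive* if all its entries are. "Almost every" refers to Lebesgue measure.

A vector $t\in R^n_+$ describes a coalition with $t_i$ members of type $i$. We say that $t$ *affords* $v\in R^n$ if there are bundles $x^i\in R^m_+$ with
$$\sum_i t_ix^i\le Bt,\qquad u_i(x^i)\ge v_i\ \text{ whenever } t_i>0 .$$
If $t\ne0$ and the utility inequalities can all be made strict, then $t$ *blocks* $v$. The set $T(v)$ of vectors that afford $v$ is a convex cone. The set $V(t)$ of payoffs afforded by $t$ is closed and convex.

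Let $G^r=\{0,1/r,\dots,1\}^n$, and let $T_r(v)$ be the convex cone generated by $G^r\cap T(v)$. Define
$$C^r=\{v\in R^n\mid e \text{ affords } v \text{ and no } t\in G^r \text{ blocks } v\}.$$
This is the set of payoff vectors of the core of the $r$-fold replica. Indeed, a core allocation gives equal utility to traders of the same type. Otherwise a coalition of one worst treated trader of each type could take the average bundles of the types and share the gain of one member among all. Likewise, by concavity, a blocking coalition may be assumed to treat its members of one type equally. The sets $C^r$ are compact and decrease with $r$. Each $v\in C^r$ satisfies $v_i\ge u_i(b^i)>0$.

A *competitive equilibrium* consists of prices $p\gg0$ and bundles $x^i$ with $\sum_ix^i=Be$, where $x^i$ maximizes $u_i$ subject to $px\le pb^i$. Let $D$ be the set of the resulting payoff vectors. The theorem of Debreu and Scarf [6] gives
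$$D=\bigcap_{r\ge1}C^r. \tag{1}$$
Their separation argument needs only convex preferences: if no rational $t$ blocks $v$, the convex hull of the sets $\{x-b^i\mid u_i(x)>v_i\}$ misses the open negative orthant, and a separating hyperplane supplies the prices. The core *converges finitely at $B$* if $C^r=D$ for some $r$. This property depends only on the preferences and on $B$.

A payoff $v\in D$ has *no surplus* if $T(v)$ contains a neighborhood of $e$. Equivalently, for some $r$ each of the vectors $e-t^{\{i\}}/r$ affords $v$. This is the condition of [15] for the $r$-fold replica.

Suppose all $u_i$ equal one function $F$ that is homogeneous of degree one. Then $t$ affords $v\ge0$ if and only if $tv\le F(Bt)$, so the market is a game with side payments. If $F$ is also piecewise linear, it is an LP-game and $D$ is its set of dual payoffs. Every LP-game of [21] is obtained in this way, up to an additive game: take $B$ to be the identity matrix and add a large multiple of $\sum_i t_i$ to its value function. In our notation the known results read as follows.

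THEOREM 1 (Owen [16], Samet and Zemel [21]). *In an LP-game, $C^r=D$ if and only if $\bigcup_{v\in D}T_r(v)$ contains a neighborhood of $e$. The core converges finitely if $D$ is a singleton, if the data are rational, or if $n=2$. In particular, it converges finitely for almost every endowment.*

Without side payments, the three sufficient conditions do not suffice even jointly.

EXAMPLE. Let $u_1(x)=2x_1+x_2$, $u_2(x)=x_1+2x_2$, $b^1=(0,1)$ and $b^2=(1,0)$. Then $D=\{(2,2)\}$. The bundles $(1-\epsilon,0)$ and $(\epsilon,1)$ give the payoff $(2-2\epsilon,2+\epsilon)$. Suppose $t\in G^r$ blocks it. Valuing the blocking bundles at prices $(1,2)$ gives $t_2<t_1$, so $t_2/t_1\le(r-1)/r$. Valuing them at prices $(2,1)$ gives $t_1(1-2\epsilon)<t_2(1-\epsilon/2)$. Together these force $\epsilon>2/(3r+1)$. Hence $C^r\ne D$ for every $r$.

**3. Supporting prices and the index.** We first give Lipschitz coordinates to the set of Pareto optima and their supporting prices. Write $v'=(v_1,\dots,v_{n-1})$ and consider the program
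$$H(w,v')=\max\Big\{u_n(x^n)\ \Big|\ x^i\in R^m_+,\ \sum_i x^i\le w,\ u_i(x^i)\ge v_i\text{ for }i<n\Big\},$$
with $H=-\infty$ when it is infeasible. The function $H$ is concave and upper semicontinuous. Where finite, it is strictly increasing in $w$. Let
$$\Omega=\{(w,v')\mid w\gg0,\ v'\gg0,\ H(w,v')>0\}.$$
This set is open. Indeed, at any of its points we can make all constraints strict, keeping $u_n>0$, by distributing a little of $x^n$ and then shrinking all bundles slightly.

For $y\in R^{m+n-1}$ let $\pi(y)$ be the maximizer of $H(\xi)-|\xi-y|^2/2$. By the theorem of Minty and Moreau (see [19, §31]), $y\mapsto(\pi(y),\pi(y)-y)$ is a bijection onto the graph of the superdifferential of $H$. Both components are 1-Lipschitz, and $\pi$ is monotone. Put $Y=\pi^{-1}(\Omega)$, an open set. Supergradients are bounded over compact subsets of $\Omega$, so such subsets have compact preimages under $\pi$.

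For $y\in Y$ define $w,v,p,\lambda$ by
$$\pi(y)=(w,v'),\qquad \pi(y)-y=(p,-\lambda'),\qquad v_n=H(w,v'),\qquad\lambda_n=1 .$$
Since $H$ is strictly increasing in $w$, we have $p\gg0$. Taking good $m$ as numeraire, put $q=p/p_m$ and $\mu=\lambda/p_m$. All these are locally Lipschitz functions of $y$. An *allocation at $y$* is an optimal solution of the program for $H(\pi(y))$.

LEMMA 1. *Let $y\in Y$ and let $(x^i)$ be an allocation at $y$.*

(i) *We have $\sum_ix^i=w$, $u_i(x^i)=v_i$ and $\mu\gg0$, and $x^i$ maximizes $\mu_iu_i(x)-qx$ on $R^m_+$. In particular, $\beta_i(y)=qx^i$ does not depend on the allocation chosen.*

(ii) *The function $\beta_i$ is locally Lipschitz. Where $\beta_i$, $q$ and $v$ are differentiable, $d\beta_i=x^i\,dq+\mu_i\,dv_i$.*

(iii) *If $w=Be$ and $\beta_i=qb^i$ for all $i$, then $q$ and $(x^i)$ form a competitive equilibrium for $B$. Up to the scale of prices, every competitive equilibrium arises in this way from some $y\in Y$.*

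PROOF. (i) Any slack in the constraints could be used to benefit trader $n$, which gives the two equalities. Replace $x^i$ by an arbitrary bundle $x$, leaving the other bundles fixed. The supergradient inequality for $H$ then gives $\lambda_i(u_i(x)-v_i)\le p(x-x^i)$. Taking $x=0$ gives $\lambda_iv_i\ge px^i>0$.

(ii) Mark the values at a second point $\tilde y$ by tildes. By (i) at $\tilde y$, we have $\tilde\mu_i\tilde v_i-\tilde\beta_i\ge\tilde\mu_iv_i-\tilde qx^i$. That is,
$$\tilde\beta_i-\beta_i\le(\tilde q-q)x^i+\tilde\mu_i(\tilde v_i-v_i).$$
This inequality, and the one with $y$ and $\tilde y$ exchanged, give the Lipschitz bound. At a point of differentiability it gives $d\beta_i\le x^i\,dq+\mu_i\,dv_i$ in every direction, hence equality.

(iii) The first assertion follows from (i). Conversely, take a competitive equilibrium with prices $p$ and payoff $v$. Incomes are positive, so by the Kuhn–Tucker theorem there are $\lambda_i>0$ such that $x^i$ maximizes $\lambda_iu_i(x)-px$. Rescale $(p,\lambda)$ so that $\lambda_n=1$. Summing over $i$ shows that $H(Be,v')=v_n$ and that $(p,-\lambda')$ is a supergradient of $H$ at $(Be,v')$. This point is in $\Omega$ because $v\gg0$. Q.E.D.

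Fix an endowment $B$. Define the budget gaps $g_i(y)=\beta_i(y)-q(y)b^i$ for $i=1,\dots,n$, and put
$$\Psi_B(y)=\big(w(y)-Be,\ g_1(y),\dots,g_{n-1}(y)\big).$$
Since $\sum_ig_i=q(w-Be)$, the zeros of $\Psi_B$ are the points described in Lemma 1(iii). We call them the *equilibria of $B$*.

By Lemma 1(i), a bundle with utility above $v_i$ costs more than $\beta_i$. Hence, for every $y\in Y$,
$$t\text{ blocks }v(y)\quad\Longrightarrow\quad t\,g(y)<0. \tag{2}$$
Let $X_i(y)=\{x\in R^m_+\mid u_i(x)\ge v_i,\ qx=\beta_i\}$, a nonempty compact convex set. The same comparison of costs shows that at an equilibrium $y$ of $B$,
$$T(v(y))=\Big\{t\in R^n_+\ \Big|\ Bt\in\sum_it_iX_i(y)\Big\}. \tag{3}$$

Put $\bar v_i=u_i(b^i)$. By (2) with $t=t^{\{i\}}$, the inequality $v_i<\bar v_i$ implies $g_i<0$. So all equilibria of $B$ lie in the compact set $\pi^{-1}(Q_B)$, where
$$Q_B=\{(Be,v')\mid v'\ge\bar v',\ H(Be,v')\ge\bar v_n\}\subseteq\Omega .$$

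Call $K\subseteq C^r$ a *piece* of $C^r$ if it is both open and closed in $C^r$. The equilibria with payoff in $K$ form a compact set, separated from the remaining equilibria. The *index* of $K$ is the Brouwer degree of $\Psi_B$ at $0$ on a small open neighborhood of this set. We use the standard properties of the degree [7]. It is additive and invariant under homotopy. A zero at which the map has a nonsingular derivative is isolated, and contributes the sign of the Jacobian.

LEMMA 2. *The index of $C^r$ itself is $1$.*

PROOF. For $0\le\theta\le1$ consider the map with components
$$w-Be,\qquad(1-\theta)g_i+\theta(v_i-\bar v_i)\quad(i<n).$$
Take a zero with $\theta<1$. Since $v_i<\bar v_i$ implies $g_i<0$, we must have $v_i\ge\bar v_i$, and so $g_i\le0$, for all $i<n$. Then $g_n\ge0$, and hence $v_n\ge\bar v_n$. At $\theta=1$ the map is $\pi(y)-\xi$, where $\xi=(Be,\bar v')\in Q_B$. Thus all zeros of the homotopy lie in $\pi^{-1}(Q_B)$, and the index equals the degree of $\pi-\xi$.

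Choose $y^0\in\pi^{-1}(\xi)$. By monotonicity, the inner product of $(1-\theta)(\pi(y)-\xi)+\theta(y-y^0)$ with $y-y^0$ is at least $\theta|y-y^0|^2$. For $\theta>0$ this second homotopy therefore vanishes only at $y^0$, and the degree is $1$. Q.E.D.

**4. Finite convergence at a given endowment.** In this section $B$ is an arbitrary endowment. For $v\in R^n$ let
$$N_r(v)=\{h\in R^n\mid he=0,\ ht\ge0\text{ for all }t\in T_r(v)\}.$$
These are the balanced transfers of income that tax no coalition able to afford $v$. With side payments, a small transfer of this kind can be added to a core payoff without leaving the core, and this is the idea of the proof in [21]. Without side payments a transfer also changes prices, which may undo its effect on the payoffs. We therefore follow the equilibria with transfers as the transfers grow without bound.

LEMMA 3. *Let $K$ be a piece of $C^r$ with nonzero index. Let $h:R^n\to R^n$ be continuous, with $h(v)\in N_r(v)$ for every $v$. Then $h$ vanishes at some point of $K$.*

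PROOF. Suppose not. Choose a bounded open set $U\supseteq K$ whose closure $\bar U$ lies in the positive orthant, contains no zero of $h$, and meets $C^r$ only in $K$. Choose an open ball $W$ about $Be$ whose closure lies in the positive orthant. The open set
$$Z=\{y\in Y\mid v(y)\in U,\ w(y)\in W\}$$
has compact closure $\bar Z\subseteq Y$. For $\sigma\ge0$ consider on $\bar Z$ the map with components
$$w-Be,\qquad g_i-\sigma h_i(v)\quad(i<n).$$

Let $y\in\bar Z$ be a zero and let $v=v(y)$. Then $e$ affords $v$. Also $g=\sigma h(v)$, because the coordinates of both vectors sum to zero. If $t\in G^r$ blocked $v$, we would have $t\in T_r(v)$ and so $tg=\sigma th(v)\ge0$, contrary to (2). Hence $v\in C^r\cap\bar U=K$, and $y\in Z$.

Thus no zero lies on the boundary of $Z$, and the degree on $Z$ does not depend on $\sigma$. At $\sigma=0$ it is the index of $K$. For large $\sigma$ there are no zeros, since $g$ is bounded on $\bar Z$ and $|h|$ is bounded away from zero on $\bar U$. So the index of $K$ is zero, a contradiction. Q.E.D.

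For $v\in C^r$ let $\rho_r(v)$ be the dimension of the smallest face of $T_r(v)$ that contains $e$. It measures the number of independent ways in which the market splits into coalitions that afford $v$. Dimension of a compact set means covering dimension.

THEOREM 2. *Let $K$ be a piece of $C^r$ with nonzero index, for example $K=C^r$. Then*

(i) *$\bigcup_{v\in K}T_r(v)$ contains a neighborhood of $e$;*

(ii) *$\dim K\ge n-\rho_r(v)$ for some $v\in K$.*

PROOF. The sets $V(t)$ are closed and $G^r$ is finite. So each $v$ has a bounded open neighborhood $U(v)$ such that $T_r(\tilde v)\subseteq T_r(v)$, and hence $N_r(\tilde v)\supseteq N_r(v)$, for $\tilde v\in U(v)$. Take finitely many points $v^a\in K$, open sets $U_a\subseteq U(v^a)$ that cover $K$, and vectors $h^a\in N_r(v^a)$. Lemma 3 applies to
$$h(v)=\sum_a\operatorname{dist}(v,R^n\setminus U_a)\,h^a .$$
It suffices to show that, if (i) or (ii) fails, these choices can be made so that $h$ has no zero on $K$. Note that for $v\in K$ the tangent cone of $T_r(v)$ at $e$ is $T_r(v)+Re$. Its dual cone is $N_r(v)$, which therefore has dimension $n-\rho_r(v)$.

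Suppose (i) fails. The cones $T_r(v)$ are polyhedral and finite in number, so some vector $\eta$ lies in none of the tangent cones $T_r(v)+Re$, $v\in K$. By separation we can choose every $h^a$ with $h^a\eta<0$. Then $h(v)\eta<0$ on $K$.

Suppose (ii) fails, and let $\kappa=\dim K$. Then $\dim N_r(v)\ge\kappa+1$ for all $v\in K$. By the definition of covering dimension, we can choose the $U_a$ so that no point of $K$ lies in more than $\kappa+1$ of them. Choose the $h^a$ in succession, each outside the span of any $\kappa$ or fewer of its predecessors. Then any $\kappa+1$ or fewer of them are linearly independent, and again $h$ has no zero on $K$. Q.E.D.

COROLLARY 1. *If $C^r=D$, then $\bigcup_{v\in D}T_r(v)$ contains a neighborhood of $e$.*

COROLLARY 2. *If the utilities are also strictly quasi-concave, then the core converges finitely if and only if the initial allocation is Pareto optimal.*

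PROOF. Suppose $C^r=D$. By Corollary 1, $T(v(y))$ has an interior point for some equilibrium $y$. By strict quasi-concavity each $X_i(y)$ is a single point $x^i$. By (3), $\sum_it_i(x^i-b^i)=0$ on an open set of vectors $t$, so $x^i=b^i$ for all $i$. The initial allocation is thus competitive, hence Pareto optimal. Conversely, if it is Pareto optimal then $C^1=\{\bar v\}$, and $D$ is a nonempty subset of $C^1$. Q.E.D.

THEOREM 3. *Let $v\in D$. If $\{v\}$ is a piece of some $C^r$ and has nonzero index, then $v$ has no surplus. If $v$ has no surplus, then $v$ is isolated in $C^r$ for all large $r$.*

PROOF. In the first case Theorem 2(ii) gives $\rho_r(v)=n$, so $e$ is interior to $T_r(v)\subseteq T(v)$.

Now let $v$ have no surplus. Take $r\ge2$ so large that every vector $e-t^S/r$ is interior to $T(v)$. Suppose that points $v^k\in C^r\setminus\{v\}$ converge to $v$. We may assume that $(v^k-v)/|v^k-v|$ converges to a unit vector $\delta$. Let $S=\{i\mid\delta_i>0\}$ and $t=e-t^S/r$.

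Since $t$ does not block $v^k$, the point $v^k$ is not interior to $V(t)$. So there is a unit vector $\nu^k\ge0$ with $\nu^kv^k\ge\nu^k\tilde v$ for all $\tilde v\in V(t)$. Let $\nu$ be a limit point of the $\nu^k$. As $v\in V(t)$, we obtain
$$\nu\delta\ge0,\qquad\nu v\ge\nu\tilde v\ \text{ for all }\tilde v\in V(t).$$
Write $\nu_i=t_i\gamma_i$, and for $\tau\gg0$ put
$$f(\tau)=\max\Big\{\sum_i\tau_i\gamma_i(\tilde v_i-v_i)\ \Big|\ \tilde v\in V(\tau)\Big\}.$$
This function is homogeneous and, by averaging bundles, superadditive. Hence it is concave. It is nonnegative near $t$ and vanishes at $t$. By concavity it is nowhere positive, and in particular $f(e)\le0$.

It follows that $\gamma\delta\le0$, since $e$ affords each $v^k$. It also follows that $\gamma\gg0$. For if $\gamma_i=0$, handing the bundle of trader $i$ to a trader $j$ with $\gamma_j>0$ would give $f(e)>0$. Now
$$0\le\nu\delta=\gamma\delta-\frac1r\sum_{i\in S}\gamma_i\delta_i .$$
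So $S$ is empty and $\gamma\delta=0$. This gives $\delta=0$, a contradiction. Q.E.D.

COROLLARY 3. *$C^r$ is a single point for some $r$ if and only if $D$ is a single point and this point has no surplus.*

PROOF. Necessity follows from Lemma 2 and Theorem 3. Conversely, let $D=\{v\}$, where $v$ has no surplus. For large $r$ the sets $C^r\setminus\{v\}$ are compact by Theorem 3. They decrease, and by (1) their intersection is empty. So one of them is empty. Q.E.D.

**5. Finite convergence at almost every endowment.** For $y\in Y$ let $X(y)=\sum_iX_i(y)$. This set contains $w$. It is the face, in the direction $q$, of the aggregate preferred set
$$A(v)=\sum_i\{x\in R^m_+\mid u_i(x)\ge v_i\}.$$
Let $L(y)$ be the set of vectors $a$ such that $w\pm\epsilon a\in X(y)$ for some $\epsilon>0$. It is a linear subspace of $q^\perp$. We call $y$ *flat* if $L(y)=q^\perp$, that is, if the boundary of $A(v)$ coincides with a hyperplane near $w$.

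LEMMA 4. (i) *If $y$ is a flat equilibrium of $B$, then $v(y)$ has no surplus.*

(ii) *If $y$ is an equilibrium of $B$, $v(y)$ has no surplus, and $(x^i)$ is an allocation at $y$, then $b^i\in x^i+L(y)$ for all $i$.*

(iii) *If $y$ is flat, then $q$ is differentiable at $y$ and $dq=0$.*

PROOF. (i) The compact convex sets $\sum_it_i(X_i-b^i)$ lie in $q^\perp$ and depend continuously on $t$. At $t=e$ the set contains a neighborhood of $0$ in $q^\perp$. So it contains $0$ for all $t$ near $e$, and (3) applies.

(ii) For small $\epsilon>0$, (3) gives $w-\epsilon b^i\in(1-\epsilon)X_i+\sum_{j\ne i}X_j$. Adding $\epsilon x^i$, we get $w+\epsilon(x^i-b^i)\in X(y)$ for every $i$. The vectors $x^j-b^j$ sum to zero. Averaging over $j\ne i$ therefore gives $w-\epsilon(x^i-b^i)/(n-1)\in X(y)$.

(iii) For all small $a\in q^\perp$ we have $w+a\in X(y)$, so $H(w+a,v')\ge v_n=H(w,v')+pa$. Thus $(p,-\lambda')$ is also a supergradient at $(w+a,v')$. Compare it with the supergradient at another point $\tilde y$. Monotonicity of the superdifferential gives
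$$\tilde pa=(\tilde p-p)a\ \ge\ \big((\tilde p,-\tilde\lambda')-(p,-\lambda')\big)\big(\pi(\tilde y)-\pi(y)\big)\ \ge\ -|\tilde y-y|^2 .$$
This holds for all $a$ in a fixed ball of $q^\perp$. So the component of $\tilde p$ orthogonal to $p$ is $O(|\tilde y-y|^2)$, and hence so is $\tilde q-q$. Q.E.D.

We now let the endowment vary. For $i<n$ write $b^i=(z^i,s_i)$, where $s_i$ is the holding of the numeraire and $z^i\in R^{m-1}$. Then $(Be,s,z)$ are linear coordinates for $B$. Put
$$s_i(y,z)=\beta_i(y)-\sum_{k<m}q_k(y)z^i_k\quad(i<n),\qquad\Pi(y,z)=\big(w(y),s(y,z),z\big). \tag{4}$$
If $B$ has coordinates $(Be,s,z)$, then $\Psi_B(y)=(w(y)-Be,\ s(y,z)-s)$. So the equilibria of $B$ correspond to the points of $\Pi^{-1}(B)$.

The map $\Pi$ is locally Lipschitz, and its domain and range both have dimension $mn$. A compact set of positive endowments has compact preimage under $\Pi$, because the sets $Q_B$ then stay in a compact subset of $\Omega$.

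Let $Y_0$ be the set of points of $Y$ at which $w,v,q$ and $\beta$ are differentiable. By Rademacher's theorem $Y\setminus Y_0$ is null. For $y\in Y_0$ let $J(y,z)$ be the determinant with rows $dw_1,\dots,dw_m,ds_1,\dots,ds_{n-1}$, the differentials being taken in $y$. It is the Jacobian both of $\Pi$ and of $\Psi_B$. The area formula [10, §3.3] states that, for measurable $f\ge0$,
$$\int f\,|J|\,dy\,dz=\int\sum_{(y,z)\in\Pi^{-1}(B)}f(y,z)\,dB. \tag{5}$$
In particular, $\Pi$ sends null sets and the set $\{J=0\}$ to null sets, and $J=0$ almost everywhere on the preimage of a null set.

Call a positive endowment *regular* if each of its equilibria $y$ lies in $Y_0$, has $J(y,z)\ne0$, and is flat in case $v(y)$ has no surplus.

LEMMA 5. *Almost every endowment is regular.*

PROOF. By (5) the first two requirements exclude only a null set. Consider the pairs $(y,z)$ such that $\Pi(y,z)$ is positive, $v(y)$ has no surplus for this endowment, and $y$ is not flat. They form a Borel set, since flatness and no surplus are each a countable union of closed conditions. Fix $y$ that is not flat. Then $\dim L(y)\le m-2$, so by Lemma 4(ii) the vector $z^1$ is confined to a proper affine subspace of $R^{m-1}$. By Fubini's theorem the set of these pairs is null, and so is its image under $\Pi$. Q.E.D.

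THEOREM 4. *For a regular endowment, and hence for almost every endowment, the following are equivalent.*

(i) *The core converges finitely.*

(ii) *There is exactly one equilibrium, and it is flat.*

(iii) *$C^r$ is a single point for some $r$.*

*When they hold, $J>0$ at the equilibrium.*

PROOF. By Lemma 4(i) and Corollary 3, (ii) implies (iii). Clearly (iii) implies (i).

Assume $C^r=D$. The equilibria are isolated points of a compact set, so they are finite in number. Those with a given payoff $v$ all have $\pi(y)=(Be,v')$, and hence a common allocation $(x^i)$. They correspond affinely to the supergradients $(p,-\lambda')$ at this point that satisfy the linear equations $p(x^i-b^i)=0$. They therefore form a convex set, and so there is only one.

Thus each point of $D$ is a piece of $C^r$ with index $\operatorname{sign}J=\pm1$. By Theorem 3 it has no surplus, and by regularity its equilibrium is flat. There $dq=0$, so Lemma 1(ii) and (4) give $ds_i=\mu_i\,dv_i$. Hence
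$$J=\mu_1\cdots\mu_{n-1}\det d\pi .$$
Since $\pi$ is monotone, $d\pi+\alpha I$ is nonsingular for all $\alpha>0$, and so $\det d\pi\ge0$. Every equilibrium therefore has $J>0$. By Lemma 2 there is exactly one. Q.E.D.

REMARK. Condition (ii) can hold on an open set of endowments without side payments. With the utilities of the Example, let $b^1$ be near $(3,3)$ and $b^2$ near $(1,1)$. Competitive prices are then proportional to $(2,1)$ and trader 1 consumes both goods, so the equilibrium is unique and flat. Thus "almost every" in Theorem 6 below cannot be weakened to "on a set of positive measure."

**6. A characterization of LP-games.** By Theorem 4 and Lemma 4(iii), finite convergence almost everywhere makes prices stationary almost everywhere. This alone says little, since prices could still jump or vary like a Cantor function. In an LP-game they do jump as the total endowment varies. We show that they cannot change at all under redistribution. The reason is that $J$ is affine in each variable $z^i_k$, with a coefficient that records the response of prices to a transfer of income.

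THEOREM 5. *Let $O$ be an open convex set of positive endowments, and suppose that the core converges finitely for almost every $B\in O$. Then there is a function $P$ such that, for almost every $B\in O$, the competitive prices are unique up to scale and equal to $P(Be)$.*

PROOF. By Theorem 4, almost every $B\in O$ has a single equilibrium, which is flat and has $J>0$. Let $q(B)$ be its price vector. This function is measurable and locally bounded, because $\Pi$ is continuous and compact subsets of $O$ have compact preimages.

Fix $i<n$ and $k<m$. Let $J_{ik}$ be the determinant obtained from $J$ by replacing the row $ds_i$ with $dq_k$. By (4), for each $y\in Y_0$ the function $J(y,\cdot)$ is a polynomial, and
$$\frac{\partial J}{\partial z^i_k}=-J_{ik}. \tag{6}$$
We claim that
$$J_{ik}=0\quad\text{almost everywhere on }\Pi^{-1}(O). \tag{7}$$
Where $y$ is flat this follows from $dq=0$. The pairs $(y,z)\in\Pi^{-1}(O)$ with $y$ not flat are sent by $\Pi$ into a null set, so $J=0$ at almost all of them. Hence, for almost every $y$ that is not flat, the polynomial $J(y,\cdot)$ vanishes almost everywhere on the open set $\{z\mid\Pi(y,z)\in O\}$. Its derivatives vanish there as well, and (6) gives (7).

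Let $\phi$ be a smooth function with compact support in $O$. The function $q_k\cdot(\phi\circ\Pi)$ is Lipschitz and has compact support in the domain of $\Pi$. Substitute it for the component $s_i$ of $\Pi$. By the chain rule, the Jacobian of the resulting map is
$$(\phi\circ\Pi)\,J_{ik}+q_k\Big(\frac{\partial\phi}{\partial s_i}\circ\Pi\Big)J .$$
The Jacobian of a locally Lipschitz map with one compactly supported component has integral zero. For smooth maps this is Stokes' theorem, and the general case follows by mollification and dominated convergence. By (7) the first term above contributes nothing. Applying (5) to the second, and recalling that almost every $B\in O$ has one preimage, at which $J>0$, we obtain
$$\int_Oq_k(B)\,\frac{\partial\phi}{\partial s_i}(B)\,dB=0 .$$

So the distributional derivative of $q$ with respect to $s_i$ vanishes on $O$. Up to null sets, price ratios are therefore unchanged when good $m$ is transferred between traders $n$ and $i$. This conclusion does not refer to the normalization of prices, and any good may serve as numeraire. Hence it holds for transfers of every good.

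These transfers span the changes of $B$ that preserve $Be$. So the price vector, normalized to have sum one, has zero distributional derivative in all such directions. The sets $\{B\in O\mid Be=w\}$ are convex, and therefore the price vector agrees almost everywhere with a function of $Be$. Q.E.D.

THEOREM 6. *Let $u_1,\dots,u_n$ be continuous, concave and strictly increasing on $R^m_+$, where $n,m\ge2$. The following are equivalent.*

(i) *The core converges finitely for almost every endowment.*

(ii) *Each $u_i$ is a strictly increasing transformation of one function $F$, which is continuous, concave, homogeneous of degree one, and linear in a neighborhood of almost every point of $R^m_+$.*

PROOF. That (ii) implies (i) is Owen's argument. We may take $u_i=F$. Suppose $F(w)=pw$ near $Be$, and let $r$ be large. If $v\in C^r$, then $ev=pBe$, and $tv\ge F(Bt)=pBt$ for $t=e-t^{\{i\}}/r$. So $v_i\le pb^i$ for all $i$, and equality must hold. Thus $C^r$ is a single point and equals $D$.

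Assume (i), and apply Theorem 5 to the set of all positive endowments. For almost every $w\gg0$, the vector $P(w)$ is a competitive price vector for almost every distribution of $w$. Being competitive at fixed positive prices is a closed condition. So $P(w)$ is competitive for every distribution of $w$, including those in which some traders own nothing. Giving all of $w$ to trader 1, we see that $w$ is optimal for that trader at the prices $P(w)$. Hence $\nabla u_1(w)$ is parallel to $P(w)$ for almost every $w$.

Let $E_i(p,c)=\min\{px\mid u_i(x)\ge c\}$. For $p\gg0$ the function $E_i(p,\cdot)$ is the inverse of the indirect utility of income. It maps $(0,\sup u_i)$ homeomorphically onto $(0,\infty)$.

Fix $v$ with $0<v_i<\sup u_i$ for all $i$. We show that the aggregate preferred set $A(v)$ is an upper level set of $u_1$.

Take $w$ as above with $(w,v')\in\Omega$. Then $\sum_{i<n}E_i(P(w),v_i)<P(w)w$. Give each trader $i<n$ the multiple of $w$ that is worth $E_i(P(w),v_i)$, and give the rest to trader $n$. In the equilibrium at prices $P(w)$, each $i<n$ has utility $v_i$. By Lemma 1(iii), a multiple of $P(w)$ is a supergradient of $H(\cdot,v')$ at $w$. So the gradients of $H(\cdot,v')$ and $u_1$ are parallel at almost every $w$ with $(w,v')\in\Omega$.

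The partial slopes of $H(\cdot,v')$ are locally bounded between positive constants. Hence $(w_1,\dots,w_{m-1},H(w,v'))$ are local bi-Lipschitz coordinates. In these coordinates $u_1$ is Lipschitz, and by the chain rule its first $m-1$ partial derivatives vanish almost everywhere. Thus $u_1$ is locally constant on
$$\Gamma=\{w\gg0\mid H(w,v')=v_n\}.$$
This set is the part of the boundary of $A(v)$ that lies in the open orthant. The set $A(v)$ is nonempty, closed, convex and upward closed, and it omits $0$. So each ray in the open orthant meets $\Gamma$ exactly once, at a point depending continuously on the ray. Therefore $\Gamma$ is connected, and $u_1$ has a constant value $c$ on it. Comparing along rays and taking closures gives $A(v)=\{x\mid u_1(x)\ge c\}$, as asserted. Minimizing $px$ over both sides yields
$$\sum_iE_i(p,v_i)=E_1(p,c)\qquad\text{for all }p\gg0. \tag{8}$$

Now measure utility in money at the prices $\mathbf 1=(1,\dots,1)\in R^m$. For $a>0$ put $M_i(p,a)=E_i(p,v_i)$, where $v_i$ is determined by $E_i(\mathbf 1,v_i)=a$. Using (8) first at $\mathbf 1$ and then at $p$, we get
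$$\sum_iM_i(p,a_i)=M_1\Big(p,\sum_ia_i\Big)\qquad\text{for all }a_1,\dots,a_n>0 .$$
Each $M_i(p,\cdot)$ is continuous and tends to $0$ at $0$. Letting all but one of the $a_i$ tend to zero gives $M_i=M_1$. Letting all but two tend to zero shows that $M_1(p,\cdot)$ is additive. Hence $M_i(p,a)=a\,\alpha(p)$ for a single function $\alpha$.

A closed, convex, upward closed subset of $R^m_+$ is determined by the minima of $px$ over it for $p\gg0$. So the function $x\mapsto E_i(\mathbf 1,u_i(x))$ has the upper level sets
$$\{x\in R^m_+\mid px\ge a\,\alpha(p)\text{ for all }p\gg0\},\qquad a>0 .$$
It is therefore one function $F$ for all $i$, and each $u_i$ is a strictly increasing transformation of it. The function $F$ is continuous, homogeneous of degree one, positive away from $0$ and quasi-concave. Hence it is concave.

Finally, by Theorem 4 and Fubini's theorem, almost every $w$ is the total endowment at some flat equilibrium. There $A(v)=\{x\mid F(x)\ge F(w)\}$, and the boundary of this set is a hyperplane near $w$. By homogeneity, $F$ is linear near $w$. Q.E.D.

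REMARK. Under (ii), $F$ has at most countably many linear pieces $p^1,p^2,\dots$, and
$$F(w)=\max\{\xi\in R\mid\xi\le p^kw\text{ for all }k\}.$$
With utilities measured by $F$, the market is the game with side payments in which the worth of $S$ is the value of this linear program at $w=Bt^S$.

A function is *semialgebraic* if its graph is a finite union of sets each defined by finitely many polynomial equations and inequalities. Examples are piecewise linear utilities and CES utilities with rational exponents. For such utilities the characterization takes a sharper form.

COROLLARY 4. *Suppose that the utilities in Theorem 6 are semialgebraic. The following are equivalent.*

(i) *The core converges finitely for a dense set of endowments.*

(ii) *The core converges finitely for almost every endowment.*

(iii) *Each $u_i$ is a strictly increasing transformation of one function $F$ that is the minimum of finitely many linear functions. Thus, with utilities measured by $F$, the market is an LP-game at every endowment.*

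*In particular, finite convergence at all rational endowments implies* (iii).

PROOF. By the Tarski–Seidenberg theorem, the set of regular endowments is semialgebraic. So is the set $\mathcal F$ of regular endowments that satisfy Theorem 4(ii). A semialgebraic set is null if and only if it has empty interior, and it is then nowhere dense. By Lemma 5 the regular endowments therefore contain a dense open set. If (i) holds, Theorem 4 shows that $\mathcal F$ is dense. Its complement is then null, which gives (ii). Clearly (ii) implies (i).

By Theorem 6, (iii) implies (ii). Under (ii), the function $F=E_1(\mathbf 1,u_1(\cdot))$ of Theorem 6 is semialgebraic. Its gradients at points of local linearity form a countable semialgebraic set, which must be finite. By concavity, $F$ equals the minimum of the corresponding linear functions on a dense set, and by continuity everywhere. Q.E.D.

**References**

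[1] Balasko, Y. (1975). The Graph of the Walras Correspondence. *Econometrica* 43 907–912.

[2] Barman, S. and Echenique, F. (2019). The Edgeworth Conjecture with Small Coalitions and Approximate Equilibria in Large Economies. arXiv:1905.05165.

[3] Bergstrom, T. C. and Varian, H. R. (1985). When Do Market Games Have Transferable Utility? *J. Econom. Theory* 35 222–233.

[4] Debreu, G. (1970). Economies with a Finite Set of Equilibria. *Econometrica* 38 387–392.

[5] ———. (1975). The Rate of Convergence of the Core of an Economy. *J. Math. Econom.* 2 1–7.

[6] ——— and Scarf, H. (1963). A Limit Theorem on the Core of an Economy. *Internat. Econom. Rev.* 4 235–246.

[7] Deimling, K. (1985). *Nonlinear Functional Analysis*. Springer, Berlin.

[8] Dierker, E. (1972). Two Remarks on the Number of Equilibria of an Economy. *Econometrica* 40 951–953.

[9] Edgeworth, F. Y. (1881). *Mathematical Psychics*. Kegan Paul, London.

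[10] Evans, L. C. and Gariepy, R. F. (1992). *Measure Theory and Fine Properties of Functions*. CRC Press, Boca Raton, Florida.

[11] Gorman, W. M. (1953). Community Preference Fields. *Econometrica* 21 63–80.

[12] Gretsky, N. E., Ostroy, J. M. and Zame, W. R. (1999). Perfect Competition in the Continuous Assignment Model. *J. Econom. Theory* 88 60–118.

[13] Kannai, Y. and Wooders, M. H. (2000). A Further Extension of the KKMS Theorem. *Math. Oper. Res.* 25 539–551.

[14] Massó, J. and Neme, A. (2014). On Cooperative Solutions of a Generalized Assignment Game: Limit Theorems to the Set of Competitive Equilibria. *J. Econom. Theory* 154 187–215.

[15] Ostroy, J. M. (1980). The No-Surplus Condition as a Characterization of Perfectly Competitive Equilibrium. *J. Econom. Theory* 22 183–207.

[16] Owen, G. (1975). On the Core of Linear Production Games. *Math. Programming* 9 358–370.

[17] Pascoa, M. R. and Werlang, S. R. C. (1999). Determinacy of Equilibria in Nonsmooth Economies. *J. Math. Econom.* 32 289–302.

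[18] Reny, P. J. and Wooders, M. H. (1996). The Partnered Core of a Game without Side Payments. *J. Econom. Theory* 70 298–311.

[19] Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press, Princeton, New Jersey.

[20] Rosenmüller, J. (1982). L.P.-Games with Sufficiently Many Players. *Internat. J. Game Theory* 11 129–149.

[21] Samet, D. and Zemel, E. (1984). On the Core and Dual Set of Linear Programming Games. *Math. Oper. Res.* 9 309–316.

[22] Shannon, C. (1994). Regular Nonsmooth Equations. *J. Math. Econom.* 23 147–165.

[23] Shapley, L. S. (1972). On Balanced Games without Side Payments. P-4910, The Rand Corporation.

[24] ——— and Shubik, M. (1972). The Assignment Game I: The Core. *Internat. J. Game Theory* 1 111–130.
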